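# The Critical Horizon of Linear Hypernetwork Aggregation on a Ring

Claude

*Autonomous unpublished manuscript*

## Abstract

In DFedHP, each client initializes its own hypernetwork, trains for $T$ rounds with step size of order $1/\sqrt T$, and gossips its weights and embeddings. With identical data and exact gradients, the published stationarity bound does not depend on the topology. We show that this bound cannot be upgraded to a guarantee on the model that the averaged parameters generate.

We study a linear hypernetwork with embedding dimension $p\ge2$ on a ring of $n$ clients. The clients have independent Gaussian initializations and a common quadratic loss, whose target has a unique best approximation of rank at most $p$. Let $n\to\infty$ with $T\sim\beta n^4/\log^2n$ for fixed $\beta$. The limiting failure probability vanishes as $\beta\to\infty$. For every target of rank at least $p-1$ and every small $\beta$, there is a nonvanishing probability that the averaged model errs by a full singular value in almost all rounds. For a target with exactly $p-1$ nonzero singular values, all equal, we bound this probability below by the probability that an explicit Gaussian loop is non-contractible. The bound is exact for $p=2$. As $\beta\to0$, it tends to $1$ for $p=2$ and to $1/2$ for $p\ge3$.

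## 1 Introduction

DFedHP [Li *et al.*, 2025] reduces the messages in decentralized personalized federated learning by exchanging a small weight generator in place of a model. Its Theorem 1 bounds the time-averaged squared gradient at the network average of the parameters. The spectral gap $1-\lambda$ enters through factors $(1-\lambda)^{-2}$, each multiplied by a noise or heterogeneity constant. When these constants vanish, the bound is $O(1/\sqrt T)$ on every graph.

The authors also suggest that the smaller search space may help avoid poor local optima. We therefore ask whether their bound can be improved from a small gradient to a good model.

The obstacle is symmetry. Rotating the embeddings together with the layer that reads them leaves the generated model unchanged. Independently initialized clients must agree on this rotation, and on a ring their choices can wind around the rotation group. Every client then has an accurate model, while the averaged parameters generate a poor one. Such twisted states are well known for oscillators. We determine the scale of $T$ at which DFedHP, with independent initialization and its own step-size rule, stops falling into them.

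For linear hypernetworks with a common quadratic loss, under the assumptions of Section 4, our contributions are as follows.

- **Lower bound.** For every target of rank at least $p-1$, failure has nonvanishing probability at a horizon of order $n^4/\log^2n$. This holds on the ordinary ring, without noise or heterogeneity.
- **Matching upper bound.** At a large constant multiple of that horizon, failure is unlikely. So the scale $(1-\lambda)^{-2}\asymp n^4$ can be lowered by a factor $\log^2n$, and no guarantee that is monotone in $T$ can lower it further.
- **Limit law.** For $p=2$ and any rank-one target we find the limiting distribution of the error. For small $\beta$, the averaged hypernetwork generates an asymptotically zero model with probability close to one.

## 2 Related Work

**Decentralized Optimization.** General analyses of gossip SGD take step sizes $O(1-\lambda)$ [Koloskova *et al.*, 2020]. Under the DFedHP schedule, this means $T\gtrsim(1-\lambda)^{-2}$. The lower bound in that work relies on heterogeneous data. Daneshmand *et al.* [2018] give second-order guarantees for sufficiently small steps. Zhu *et al.* [2018] show that distributed matrix factorization has no non-consensus critical points when only one factor is gossiped. DFedHP gossips both.

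**Hypernetworks and Parameter Averaging.** Generating filters linearly from learned embeddings goes back to Ha *et al.* [2016]. The difficulty of averaging independently initialized networks was observed by McMahan *et al.* [2017], and studied on graphs by Badie-Modiri *et al.* [2024]. Zhang *et al.* [2026] address rotational misalignment in federated LoRA.

**Twisted States.** Oscillators that are orthonormal $r$-frames in $\mathbb R^p$ synchronize from almost every state on every connected graph exactly when $p\ge r+2$ [McRae and Boumal, 2024]. Basins of twisted states on Kuramoto rings are studied by Wiley *et al.* [2006] and Groisman *et al.* [2025]. Those models have fixed amplitudes.

The closest work with variable amplitudes is Pouradier Duteil *et al.* [2026]. For planar oscillators they construct stable twisted states, and they prove synchronization when the spectral gap exceeds the local growth rate. That condition corresponds to $T\gtrsim n^4$. We show that random initialization tolerates steps larger by a factor of order $\log n$, and we prove the matching failure. Our results cover matrix factors and alternating discrete updates.

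The formation of random windings after a quench is the Kibble–Zurek mechanism [Zurek, 1985]. Hairer *et al.* [2023] proved that a smooth Gaussian field emerges from small random data in the scalar Allen–Cahn equation, and our linear phase follows their picture. We also borrow composition with the fast flow from Katzenberger [1991], and the mixture argument of signal detection from Ingster and Suslina [2003].

## 3 Methodology

### 3.1 Problem Setup

The shared model consists of $b$ filters of length $a$. The hypernetwork has weights $\varphi\in\mathbb R^{a\times p}$, and the embeddings are the rows of $z\in\mathbb R^{b\times p}$, where $p\ge2$. Every client has
$$h(\varphi,z)=\varphi z^\top,\qquad f(\varphi,z)=\tfrac12\|\varphi z^\top-M\|_F^2 .$$
Personal parameters with an additively separate loss would play no role, so we omit them. The variance and gradient diversity constants of Li *et al.* [2025] are zero here. Their smoothness conditions hold on bounded sets.

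Let $M$ have rank $r\ge1$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. Put $m=\min\{p,r\}$. The best model that can be generated is the truncated SVD $M_m$, and we write $f^*$ for its loss.

### 3.2 DFedHP on a Ring

Fix integers $K_\varphi,K_z\ge1$ and a weight $w\in(0,\frac12)$. In each round, a client takes $K_\varphi$ gradient steps in $\varphi$ of size $\tau/K_\varphi$, followed by $K_z$ steps in $z$ of size $\tau/K_z$. Call this local map $\Gamma$. Writing $x$ for $\varphi$ stacked on $z$, the algorithm is
$$x_{t+1}=\mathbf W\,\Gamma(x_t),\qquad (\mathbf Wy)_i=wy_{i-1}+(1-2w)y_i+wy_{i+1},\quad i\in\mathbb Z_n .$$
Here $1-\lambda\sim4\pi^2w/n^2$. As in the source analysis, we evaluate the network averages $\bar\varphi_t,\bar z_t$ and then average over time. Using the nuclear norm, set
$$\mathrm{Err}=\frac1T\sum_{t=1}^T\big\|h(\bar\varphi_t,\bar z_t)-M_m\big\|_* .$$

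## 4 Theoretical Analysis

**Definition 1 (Gaussian loop).** For $s>0$ and $y\in\mathbb R/\mathbb Z$, let
$$G_s(y)=\xi_0+\sqrt2\sum_{k\ge1}e^{-2\pi^2k^2s}\big(\xi_k\cos2\pi ky+\xi_{-k}\sin2\pi ky\big),\tag{1}$$
where the $\xi_k$ are independent standard Gaussian $m\times p$ matrices. Let $\mathcal F$ be the space of $m\times p$ matrices of rank $m$. For $m=p-1$, the loop lies in $\mathcal F$ almost surely (Appendix G). In that case $q_p(s)$ denotes the probability that it is non-contractible in $\mathcal F$.

**Assumption 1 (Unique Optimum).** $\sigma_m>\sigma_{m+1}$. This is automatic if $r\le p$.

**Assumption 2 (Independent Initialization).** All initial entries at all clients are independent $N(0,\rho^2)$, with $\rho>0$ fixed.

**Assumption 3 (Schedule).** $\tau=1/\sqrt T$, and $T\log^2n/n^4\to\beta\in(0,\infty)$ as $n\to\infty$.

A constant factor in $\tau$ can be absorbed by rescaling $M$ and $\rho$.

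**Theorem 1 (Critical Horizon).** *Let Assumptions 1–3 hold, and let $0<\varepsilon<\sigma_m$.*

*(a) $\displaystyle\lim_{\beta\to\infty}\limsup_{n\to\infty}\mathbb P(\mathrm{Err}>\varepsilon)=0$.*

*(b) If $r\ge p-1$, there is $\beta_0>0$, independent of $\varepsilon$, such that $\displaystyle\liminf_{n\to\infty}\mathbb P(\mathrm{Err}>\varepsilon)>0$ for every $\beta<\beta_0$.*

**Theorem 2 (Failure Probability).** *Suppose in addition that $r=p-1$ and $\sigma_1=\dots=\sigma_r=\sigma$. Put $s=w\sqrt\beta/\sigma$. Then, for every $\beta$,*
$$\liminf_{n\to\infty}\mathbb P(\mathrm{Err}>\varepsilon)\ge q_p(s)>0,\qquad \lim_{s\to0}q_p(s)=\begin{cases}1,&p=2,\\ 1/2,&p\ge3.\end{cases}$$
*If $p=2$, then $\mathrm{Err}$ converges in distribution to $\sigma\cdot\mathbf 1\{G_s\text{ has nonzero winding number}\}$.*

Theorem 1(b) immediately limits every monotone guarantee.

**Corollary 1.** *Let Assumptions 1–2 hold, with $r\ge p-1$ and $\tau=1/\sqrt T$. Suppose $\mathbb E[\mathrm{Err}]\le B(T,n)$ for all $T,n$, where $B$ is nonincreasing in $T$. Then there is $c>0$ such that, for all large $n$,*
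$$B(T,n)\ge c\quad\text{whenever}\quad T\le\frac{c}{(1-\lambda)^2\log^2\frac1{1-\lambda}} .$$

**Remark 1 (The Hypernetwork Causes the Delay).** If the clients gossip the model itself, its average follows centralized gradient descent on a strongly convex quadratic. The expected time-averaged distance to $M$ is then $O(1/\sqrt T)$, uniformly in $n$.

**Remark 2 (Stationarity Misses the Failure).** On the failure event for $p=2$ and $r=1$, the averaged parameters are $o(1)$ in all but $o(T)$ rounds. The origin is a saddle of $f$, so the gradient at the average is also $o(1)$ in those rounds.

**Remark 3 (Origin of the Logarithm).** Gossip first shrinks the independent parameters to size about $n^{-1/2}$. Growing back takes about $\log n/(2\tau\sigma_1)$ rounds, while mixing takes about $n^2$ rounds. These times are comparable when $T\asymp n^4/\log^2n$.

The proofs are in the **Appendix**.

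## 5 Conclusion

For independently initialized linear hypernetworks on a ring, the quality of the averaged DFedHP model undergoes a transition at $T\asymp n^4/\log^2n$ when the target has rank at least $p-1$. The transition is invisible to bounds in which the topology multiplies only noise and heterogeneity. A common initialization removes it in our setting, since the clients then remain equal.

Our theorems concern fixed $\beta$. They do not describe runs with horizons of a different order. For general spectra, the failure probability we prove is positive but may be small. Nonlinear generators, gradient noise and other topologies remain open.

## References

[Badie-Modiri *et al.*, 2024] A. Badie-Modiri, C. Boldrini, L. Valerio, J. Kertész, and M. Karsai. Initialisation and network effects in decentralised federated learning. Preprint, 2024.

[Daneshmand *et al.*, 2018] A. Daneshmand, G. Scutari, and V. Kungurtsev. Second-order guarantees of distributed gradient algorithms. arXiv:1809.08694.

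[Fukumizu, 1998] K. Fukumizu. Effect of batch learning in multilayer neural networks. In *ICONIP*, 1998.

[Groisman *et al.*, 2025] P. Groisman, C. De Vita, J. Fernández Bonder, and Y. Zhang. The size of the sync basin resolved. Preprint, 2025.

[Ha *et al.*, 2016] D. Ha, A. Dai, and Q. V. Le. Hypernetworks. arXiv:1609.09106.

[Hairer *et al.*, 2023] M. Hairer, K. Lê, and T. Rosati. The Allen–Cahn equation with generic initial datum. *Probability Theory and Related Fields*, 2023.

[Ingster and Suslina, 2003] Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[Katzenberger, 1991] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 1991.

[Koloskova *et al.*, 2020] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. In *ICML*, 2020.

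[Li *et al.*, 2025] W. Li, Y. Peng, M. Du, F. Sun, X. Wang, and L. Shen. Hypernetwork aggregation for decentralized personalized federated learning. In *IJCAI*, 2025.

[McMahan *et al.*, 2017] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

[McRae and Boumal, 2024] A. D. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941.

[Pouradier Duteil *et al.*, 2026] N. Pouradier Duteil, D. Poyato, and D. N. Reynolds. Graph-induced rotational twisted states in systems of identical oscillators. arXiv:2607.11833.

[Wiley *et al.*, 2006] D. Wiley, S. Strogatz, and M. Girvan. The size of the sync basin. *Chaos*, 2006.

[Zhang *et al.*, 2026] H. Zhang, D. Kim, S. Cha, and H. Vikalo. FedRot-LoRA: Mitigating rotational misalignment in federated LoRA. arXiv:2602.23638.

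[Zhu *et al.*, 2018] Z. Zhu, Q. Li, X. Yang, G. Tang, and M. B. Wakin. Global optimality in distributed low-rank matrix factorization. arXiv:1811.03129.

[Zurek, 1985] W. H. Zurek. Cosmological experiments in superfluid helium? *Nature*, 1985.

## Appendix

### A Notation and Elementary Estimates

We write $|\cdot|$ for the Frobenius norm. For a field $y=(y_i)$ on the ring, let $\|y\|_\infty=\max_i|y_i|$, $\|y\|^2=\operatorname{avg}_i|y_i|^2$, and $(\partial y)_i=y_{i+1}-y_i$. Fields are viewed as loops by linear interpolation.

All statements are for large $n$. Constants $c,C$ may change from line to line and may depend on the fixed parameters. Those written $c(\kappa),C(\kappa)$ depend only on $\kappa,M,p,w,K_\varphi,K_z$.

By orthogonal invariance, take $M=\Sigma\oplus M'$ with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$. Let $\varphi^{(1)},z^{(1)}$ be the first $m$ rows of $\varphi,z$, and let $Y=(\varphi^{(2)},z^{(2)})$ collect the rest. Put
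$$X=\tfrac12(\varphi^{(1)}+z^{(1)}),\qquad D=\tfrac12(\varphi^{(1)}-z^{(1)}),\qquad \zeta^2=|\varphi^{(1)}z^{(2)\top}|^2+|\varphi^{(2)}z^{(1)\top}|^2 .$$
A *block* is either the pair of $j$-th rows of $\varphi,z$ for some $j\le m$, with *rate* $\sigma_j$, or $Y$, with rate $\sigma_{m+1}$.

We have $\nabla f=(\varphi z^\top z-Mz,\;z\varphi^\top\varphi-M^\top\varphi)$. So each local step acts linearly on each block, with coefficients built from $M$, $\varphi^\top\varphi$ and $z^\top z$. Hence, when $\tau(1+|x|^2)$ is small, every block $B$ satisfies
$$\big|(\Gamma(x)-x+\tau\nabla f(x))^B\big|\le C\tau^2(1+|x|^2)^2|x^B| .\tag{2}$$
On bounded sets we also have
$$\Gamma(x)=x-\tau\nabla f(x)+O(\tau^2|\nabla f(x)|).\tag{3}$$
Since $\langle Y,\nabla_Yf\rangle\ge\zeta^2-\sigma_{m+1}|Y|^2$, estimate (2) gives, on bounded sets,
$$|Y(\Gamma x)|^2\le(1+2\tau\sigma_{m+1}+C\tau^2)|Y|^2-2\tau\zeta^2 .\tag{4}$$

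We use the standard heat kernel bounds, with $\nu=\nu(w)>0$:
$$\|\partial\mathbf W^ky\|_\infty\le Ce^{-2\nu k/n^2}\min\Big\{\|\partial y\|_\infty,\frac{\|y\|_\infty}{\sqrt{k+1}}\Big\},\qquad \sum_j(\mathbf W^k)_{ij}^2\le\frac{C}{\min\{\sqrt{k+1},n\}} .\tag{5}$$
For $k\le n^2$ these follow from the bounds for lazy random walk on $\mathbb Z$. For $k\ge n^2$ they follow from the eigenvalue bound $|1-4w\sin^2(\pi l/n)|\le e^{-cl^2/n^2}$, valid for $|l|\le n/2$.

Choose a rational $\eta\in(0,1)$ with $(1+\eta)\sigma_{m+1}<\sigma_m$, and set
$$t_0=\Big\lfloor\frac{(1-\eta)\log n}{2\tau\sigma_1}\Big\rfloor,\qquad t_1=\Big\lceil\frac{(1+\eta)\log n}{2\tau\sigma_m}\Big\rceil,\qquad \ell=\min\Big\{1,\lim_n\frac{\sqrt{t_1-t_0}}n\Big\}.$$
Since $\tau n^2\sim\log n/\sqrt\beta$, both $t_0$ and $t_1-t_0$ have order $n^2$.

### B Two Lemmas on a Single Client

Let $\Phi_v$ be the time-$v$ flow of $\dot X=\Sigma X-XX^\top X$ on $\mathcal F$. The matrix $P=XX^\top$ solves a Riccati equation, with the classical solution (cf. [Fukumizu, 1998])
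$$P(v)^{-1}=e^{-v\Sigma}P(0)^{-1}e^{-v\Sigma}+\Sigma^{-1}(I-e^{-2v\Sigma}).\tag{6}$$
Set $\Delta_{t_0}=n^{-1/2}e^{\tau t_0\Sigma}$. For $t\ge t_0$, let $\Delta_t^2$ be the solution (6) at time $\tau(t-t_0)$, started from $\Delta_{t_0}^2$. The diagonal matrices $\Delta_t$ increase towards $\Sigma^{1/2}$. Define
$$N_{u,t}(Z)=\Delta_t^{-1}\Phi_{\tau(t-u)}(\Delta_uZ),\qquad \mathcal K(\kappa)=\{Z:\kappa^{-1}I\preceq ZZ^\top\preceq\kappa I\},\quad\kappa>1 .$$

The first lemma shows that the normalized flow stays uniformly smooth, however long it lingers near saddles.

**Lemma 1.** *For all $t\ge u\ge t_0$, the map $N_{u,t}$ preserves $\mathcal K(\kappa)$, and its first two derivatives there are bounded by $C(\kappa)$.*

*Proof.* Invariance follows from (6). Let $X(v)$ be the solution starting at $X_0=\Delta_uZ$, and put $Q=X^\top X$. Then $X=e^{v\Sigma}X_0B$, where $\dot B=-BQ$ and $B(0)=I$. In particular $\|B\|_{\rm op}\le1$.

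We first bound the length of the path $B$. Differentiating $H=(BB^\top)^{-1}$ gives
$$H=I+S(v)-S(0),\qquad S(v)=X_0^\top\Sigma^{-1}e^{2v\Sigma}X_0 .$$
Both $X$ and $H^{-1}(I+S)=I+H^{-1}S(0)$ are bounded. Since $\dot B=-H^{-1}X_0^\top e^{v\Sigma}X$, we obtain
$$|\dot B|\le C(\kappa)\,|(I+S)^{-1}S^{1/2}|\le C(\kappa)\sum_j\frac{\sqrt{\mu_j}}{1+\mu_j},$$
where the $\mu_j(v)$ are the ordered nonzero eigenvalues of $S(v)$. The matrix $e^{-2\sigma_mv}S(v)$ is nondecreasing, so $\dot\mu_j\ge2\sigma_m\mu_j$ almost everywhere. Each summand therefore has time integral at most $\pi/(2\sigma_m)$. Thus $\int_0^\infty|\dot B|\le C(\kappa)$.

A nearby initial point $Z+\delta$ equals $ZA_0$ with $A_0=I+Z^\top(ZZ^\top)^{-1}\delta$. The corresponding solution is $XA$, where $\dot A=(I-AA^\top)QA$. The matrix $\Theta=(AA^\top)^{-1}-I$ satisfies $\dot\Theta=-Q\Theta-\Theta Q$, so $\Theta=B^\top\Theta_0B$. Substituting gives
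$$\dot A=-(I+B^\top\Theta_0B)^{-1}B^\top\Theta_0\dot B\,A .$$
This equation is linear in $A$. For small $\delta$, its coefficient and the first two $\delta$-derivatives of that coefficient are at most $C(\kappa)|\dot B|$. Gronwall's inequality bounds $A$ and its first two derivatives uniformly in time. Finally, $N_{u,t}(Z+\delta)=N_{u,t}(Z)A$. ∎

To keep the two factors close, we use a function that neither gossip nor the gradient flow of the top block can increase:
$$\psi(x)=2|D|^2+\max_{\Lambda\succeq0}\Big\{\langle\Lambda,XX^\top+DD^\top-\Sigma\rangle-\tfrac12\operatorname{tr}(\Lambda\Sigma\Lambda)\Big\}.$$

**Lemma 2.** *The function $\psi$ is convex, and $\psi\ge2|D|^2$ with equality near the origin. On bounded sets,*
$$\psi(\Gamma x)\le\psi(x)+C\tau\zeta|Y|+C\tau^2|\nabla f(x)| .\tag{7}$$

*Proof.* The first two claims are immediate. The maximization is strongly concave, so $\psi$ has a locally Lipschitz gradient. In the variables $(X,D)$ it equals $2(\Lambda X,(2I+\Lambda)D)$, where $\Lambda$ is the maximizer. With $L=\frac12(\Lambda\Sigma+\Sigma\Lambda)$, the optimality conditions are
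$$S:=L+\Sigma-XX^\top-DD^\top\succeq0,\qquad S\Lambda=0 .$$
In particular $\langle S,L\rangle=0$.

The loss of the top block is $f_1=\frac12|R_s|^2+\frac12|R_a|^2$, where $R_s=XX^\top-DD^\top-\Sigma$ and $R_a=DX^\top-XD^\top$. Put $E=L-2DD^\top$, so that $R_s=E-S$. In the direction $(\Lambda X,(2I+\Lambda)D)$, the derivatives of $R_s$ and $R_a$ are
$$\Lambda R_s+R_s\Lambda+2E,\qquad \Lambda R_a+R_a\Lambda+2R_a .$$
The derivative of $f_1$ is therefore at least
$$2\langle R_s,E\rangle=2|E|^2+4\langle S,DD^\top\rangle\ge0 .$$
The change of variables to $(X,D)$ is a multiple of an isometry, so $\langle\nabla f_1,\nabla\psi\rangle\ge0$. The top-block gradient of $f-f_1$ is $O(\zeta|Y|)$. Now (3) gives (7). ∎

### C The Linear Phase

Couple all values of $n$ by drawing the real Fourier coefficients of $x_0$ from one infinite Gaussian family. Let $\Xi_s$ be the series (1) with these $(a+b)\times p$ coefficients. Its $X$-part is a fixed positive multiple of $G_s$. Put $s=w\sqrt\beta/\sigma_1$ and $\Xi=\Xi_{(1-\eta)s}$, and write $\Xi^X$ for its $X$-part. Let $Z_t=\Delta_t^{-1}X_t$.

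**Lemma 3.** *Almost surely, for every admissible $\eta$, with $\Xi^X$ sampled at the points $i/n$,*
$$\|Z_{t_0}-\Xi^X\|_\infty+n\|\partial(Z_{t_0}-\Xi^X)\|_\infty\to0 .$$
*At time $t_0$, a block of rate $\sigma$ has size at most $(\sup|\Xi|+o(1))\,n^{-1/2}e^{\tau\sigma t_0}$. Moreover, $\|x_t\|_\infty=O(\sqrt{\log n})$ for $t\le t_0$.*

*Proof.* The $k$-th Fourier multiplier of $\mathbf W^{t_0}$ tends to $e^{-2\pi^2k^2(1-\eta)s}$ and is dominated by $e^{-ck^2}$. Hence $\sqrt n\,\mathbf W^{t_0}x_0\to\Xi$ almost surely in the displayed norm.

By (5), Gaussian tails and Borel–Cantelli, almost surely for large $n$,
$$\|\mathbf W^tx_0\|_\infty\le\alpha_t:=C\sqrt{\log n}\,\min\{t+1,n^2\}^{-1/4}\qquad(t\le t_0).$$
Let $\mathcal M(\varphi,z)=(Mz,M^\top\varphi)$. By (2), block $B$ of $\Gamma(x)-e^{\tau\mathcal M}x$ is at most $C\tau(\tau+|x|^2)|x^B|$.

Assume inductively that each block of rate $\sigma$ is at most $2\alpha_ue^{\tau\sigma u}$ at all times $u<t$. By Duhamel's formula, that block of $e^{-\tau\sigma t}(x_t-e^{\tau t\mathcal M}\mathbf W^tx_0)$ is at most $\sum_{u<t}\epsilon_u$, where
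$$\epsilon_u=C\tau\big(\tau\alpha_u+\alpha_u^3e^{2\tau\sigma_1u}\big).$$
The times $u\le n^2/\log n$ contribute at most $n^{-3/2+o(1)}$. At later times, $\epsilon_u\le\tau n^{-1/2-\eta+o(1)}$. The total is at most $n^{-1/2-\eta+o(1)}$, which closes the induction and proves the sup-norm claims.

By (5), applying $\partial$ to the error at time $t_0$ gives at most
$$C\sum_{u<t_0}\epsilon_u(t_0-u)^{-1/2}\le n^{-3/2-\eta+o(1)} .$$
This proves the remaining claim. ∎

The next two sections are deterministic.

### D The Growth Phase

Call $\Xi$ *$(\kappa,g)$-regular* if $\sup|\Xi|<\kappa$, the loop $\Xi^X$ lies in the interior of $\mathcal K(\kappa)$, and $\sup|(\Xi^X)'|<g$.

**Lemma 4.** *Suppose $\Xi$ is $(\kappa,g)$-regular and $g\ell\le c(\kappa)$. Then the iterates are bounded on $[t_0,t_1]$, and the following hold at time $t_1$.*

1. *$\max_i(f-f^*)=o(1/\log n)$, $\max_i\psi=o(1)$, and $n\|\partial x\|_\infty\le C(\kappa)g$.*
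2. *$\|Y\|_\infty\le n^{-c}$. If $r\le p$, then $\|Y\|_\infty\le2\kappa n^{-1/2}$.*
3. *The loop $X_{t_1}$ is homotopic to $\Xi^X$ in $\mathcal F$.*

*Proof.* Let $g_t=n\|\partial Z_t\|_\infty$, and let $d_j$ be row $j$ of $D$. We prove by induction that, at every client,
$$Z_t\in\mathcal K(2\kappa),\qquad|d_j|\le2\kappa(\Delta_t)_{jj},\qquad|Y|\le1,\qquad g_t\le2C_1g\,e^{-\nu(t-t_0)/n^2},\tag{8}$$
where $C_1=C(\kappa)\ge1$ is fixed below. Lemma 3 gives (8) at $t_0$. Assume that it holds before time $t$.

*The small variables.* By (4), $\|Y_u\|_\infty\le2\kappa n^{-1/2}e^{\tau\sigma_{m+1}u}$ for $u\le t$. This gives the third condition of (8), and also claim 2. By (7), convexity, and $\zeta\le C|Y|$, we get $\max_i\psi\le n^{-c}$. Hence $\|D_u\|_\infty\le n^{-c}$.

Consequently both $\varphi^\top\varphi$ and $z^\top z$ equal $X^\top X+O(n^{-c})$. By (2), the local map sends $d_j$ to
$$d_j\big((1-\tau\sigma_j)I-\tau X^\top X\big)+O\big(\tau n^{-c}(\Delta_u)_{jj}\big).$$
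The matrix here is a contraction, $\Delta_u$ increases, and $\tau t_1=O(\log n)$. This gives the second condition of (8). The same calculation for the rows of $X$ gives
$$Z_{u+1}=\mathbf WN_{u,u+1}(Z_u)+O(\tau n^{-c}).\tag{9}$$

*Composition with the flow.* Let $\chi(Z)$ be either $Z$ or $ZZ^\top$, and put $H_u=\chi(N_{u,t}(Z_u))$. By (9), $H_{u+1}$ and $\mathbf WH_u$ differ only by a small error and by the order in which $\mathbf W$ and $\chi\circ N_{u+1,t}$ are applied. The linear Taylor terms cancel, so Lemma 1 on $\mathcal K(4\kappa)$ gives
$$H_{u+1}=\mathbf WH_u+\omega_u,\qquad\|\omega_u\|_\infty\le C(\kappa)g_u^2/n^2+O(\tau n^{-c}).$$
Therefore
$$\chi(Z_t)=\mathbf W^{t-u}H_u+\sum_{v=u}^{t-1}\mathbf W^{t-v-1}\omega_v .\tag{10}$$

Take $u=t_0$ and $\chi(Z)=Z$. By (5), for a suitable $C_1$,
$$g_t\le C_1g\,e^{-2\nu(t-t_0)/n^2}+C_1\sum_{v=t_0}^{t-1}\frac{e^{-2\nu(t-v)/n^2}}{n\sqrt{t-v}}\,g_v^2+o(1).$$
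By (8), the sum is at most $C(\kappa)g^2\ell\,e^{-\nu(t-t_0)/n^2}$. For $g\ell\le c(\kappa)$ this gives the fourth condition. The $o(1)$ term is absorbed because $(t_1-t_0)/n^2$ is bounded.

Now take $u=t_0$ and $\chi(Z)=ZZ^\top$. The first term of (10) lies between $\kappa^{-1}I$ and $\kappa I$. The second is at most $C(\kappa)g^2\ell^2+o(1)$. This gives the first condition and completes the induction.

*The state at $t_1$.* Apply (10) with $\chi(Z)=ZZ^\top$, $t=t_1$ and $u=t_1-\lceil\tau^{-1}\log^{1/4}n\rceil$. At this time $\Delta_u^{-1}$ is bounded. By (6),
$$X_{t_1}X_{t_1}^\top=\Sigma+O\big(e^{-2\sigma_m\log^{1/4}n}+\log^{-3/4}n\big).$$
Since $f-f^*\le C(|XX^\top-\Sigma|^2+|D|^2+|Y|^2)$, the loss bound follows.

The local map changes $D$ and $Y$ by $O(\tau n^{-c})$ per round. Duhamel's formula and (5) then give $n\|\partial(D,Y)\|_\infty=O(n^{-c}\log n)$ at $t_1$. Together with (8), this proves claim 1.

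Finally, values of $Z$ that are adjacent in space or time differ by $o(1)$, and all lie in the compact set $\mathcal K(2\kappa)\subset\mathcal F$. Linear interpolation therefore gives a homotopy. Multiplying by $\Delta_{t_1}$ does not change the class, which proves claim 3. ∎

### E Persistence

For a loop $X$, let $\bar X=\int X$ and $\operatorname{Var}X=\int|X-\bar X|^2$.

**Lemma 5.** *Under the hypotheses of Lemma 4, the iterates are bounded on $[t_1,T]$. There are sets $\mathcal T_n\subset[t_1,T]$ of size $T-o(T)$ with the following property. Every sequence of rounds in $\mathcal T_n$, with $n\to\infty$, has a subsequence along which, uniformly, $D,Y\to0$ and $X$ converges to a smooth loop $X_\infty$ such that:*

1. *$X_\infty X_\infty^\top=\Sigma$, and $X_\infty$ is homotopic to $\Xi^X$;*
2. *$X_\infty$ has constant speed, at most $C(\kappa)g$;*
3. *either $X_\infty$ is constant or $\operatorname{Var}X_\infty\ge\sigma_m$.*

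*Along this subsequence, $\|h(\bar\varphi,\bar z)-M_m\|_*\to\operatorname{Var}X_\infty$.*

*Proof.* Let $\mathcal N=\{D=0,\;Y=0,\;XX^\top=\Sigma\}$, and fix a small neighborhood $\mathcal O$ of this compact set. We work up to and including the first round after $t_1$ at which a client leaves $\mathcal O$.

*Energy.* Define
$$\mathcal E=\tau\operatorname{avg}(f-f^*)+\tfrac w2\|\partial x\|^2,\qquad\mathcal G=\tau\nabla f+(I-\mathbf W)x .$$
Then $\mathcal G$ is the gradient of $\mathcal E$. By (3), one round changes $x$ by
$$-\mathcal G+\tau(I-\mathbf W)\nabla f+O(\tau^2\|\nabla f\|).$$
On bounded sets, $\nabla f$ is Lipschitz and $|\nabla f|^2\le C(f-f^*)$. So the last two terms have squared norm at most $C\tau^2\mathcal E$. The smoothness constant of $\mathcal E$ is at most $4w+C\tau<2$. Thus
$$\mathcal E_{t+1}\le(1+C\tau^2)\mathcal E_t-c\|\mathcal G_t\|^2,$$
with constants independent of $\beta$. Since $T\tau^2=1$, Lemma 4 gives
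$$\mathcal E_t+\sum_{u=t_1}^{t-1}\|\mathcal G_u\|^2\le C(\kappa)g^2/n^2 .\tag{11}$$
In particular $\operatorname{avg}(f-f^*)=O(1/\log n)$. The loops $x_t$ are bounded in $H^1$, and hence equicontinuous.

*No client leaves $\mathcal O$.* We claim that $\|Y_t\|=o(1)$ and $\sum_u\tau\|\zeta_u\|\|Y_u\|=o(1)$.

If $r>p$, then $\zeta^2\ge(\sigma_{p+1}+c)|Y|^2$ on $\mathcal O$, by Assumption 1. By (4), $\|Y\|$ decays at rate $c\tau$, and the claim follows.

If $r\le p$, then (4) gives $\|Y_t\|^2+\sum_u\tau\|\zeta_u\|^2=O(1/n)$. By Cauchy–Schwarz, the sum in the claim is $O(\sqrt{\tau T}/n)=O(\log^{-1/2}n)$.

Summing (7) and using convexity now gives $\operatorname{avg}\psi=o(1)$. By equicontinuity, $f-f^*$, $\psi$ and $|Y|$ tend to zero uniformly over clients and rounds. So every client is within $o(1)$ of $\mathcal N$, and no exit occurs. Values adjacent in space or time differ by $o(1)$, so the homotopy class is preserved.

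*Limit loops.* Let $\mathcal T_n$ consist of the rounds in $[t_1,T)$ with $n^2\|\mathcal G_t\|\le n^{-1/2}$. By (11), only $O(n^3)=o(T)$ rounds are excluded. Along a subsequence, the loops converge uniformly and weakly in $H^1$ to a loop in $\mathcal N$. Write $X$ for $X_\infty$. Claim 1 follows, and (11) gives $\int|X'|^2\le C(\kappa)g^2$.

Put $J_i=n(x_i^\top x_{i+1}-x_{i+1}^\top x_i)$. Since $x^\top\nabla f(x)$ is symmetric,
$$J_i-J_{i-1}=-\frac nw\big(x_i^\top\mathcal G_i-\mathcal G_i^\top x_i\big).$$
The total variation of $J$ is therefore $O(n^2\|\mathcal G\|)\to0$. Passing to the weak limit shows that $X^\top X'-X'^\top X$ is constant.

If $X^\top\xi$ is symmetric, then $\xi=\Lambda X$ for a symmetric $\Lambda$. If also $\xi X^\top+X\xi^\top=0$, then $\Lambda\Sigma+\Sigma\Lambda=0$, so $\xi=0$. Hence the conserved quantity and the constraint $XX^\top=\Sigma$ determine $X'$ as a smooth function of $X$. It follows that $X$ is smooth.

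Differentiating both relations gives
$$X''=-\Lambda X,\qquad\Lambda=\Lambda^\top,\qquad\Lambda\Sigma+\Sigma\Lambda=2X'X'^\top .$$
Since $X'X^\top$ is skew, $\langle X'',X'\rangle=0$. So the speed $v=|X'|$ is constant, which proves claim 2. Also $|X''|^2=\langle\Lambda,X'X'^\top\rangle\le v^4/\sigma_m$. Therefore
$$v^2=-\int\langle X'',X-\bar X\rangle\le v^2\sqrt{\operatorname{Var}X/\sigma_m},$$
which proves claim 3.

Finally, the averaged model converges to $\bar X\bar X^\top\oplus0$. The matrix $\Sigma-\bar X\bar X^\top$ is positive semidefinite, with trace $\operatorname{Var}X$. ∎

### F Proofs of the Theorems

Whenever Lemma 5 applies, the rounds outside $\mathcal T_n$ contribute $o(1)$ to $\mathrm{Err}$. Under the coupling, we obtain two implications:

- If $\Xi^X$ is non-contractible, then $\liminf\mathrm{Err}\ge\sigma_m$.
- If every limit loop is constant, then $\mathrm{Err}\to0$.

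Fatou's lemma turns these almost sure statements into probability bounds.

Let $\gamma(y)$ consist of the first $m$ rows of the rotation of $\mathbb R^p$ by $2\pi y$ in its first two coordinates. The space $\mathcal F$ is homotopy equivalent to $SO(p)$ if $m=p-1$, and to $O(p)$ if $m=p$. In both cases $\gamma$ generates the fundamental group of its component. This group is $\mathbb Z$ for $p=2$ and $\mathbb Z_2$ for $p\ge3$.

**Proof of Theorem 1(a).** Fix $\eta$. As $\beta\to\infty$, the loop $\Xi$ converges in $C^1$ to a constant whose $X$-part almost surely has full rank. Given $\delta>0$, we can thus choose $\kappa$ so that, for any $g>0$ and all large $\beta$, $\Xi$ is $(\kappa,g)$-regular with probability at least $1-\delta$.

Take $g$ small in terms of $\kappa$. Since $\ell\le1$, Lemma 4 applies. Claim 2 of Lemma 5 gives $\operatorname{Var}X_\infty<\sigma_m$, so every limit loop is constant. ∎

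**Proof of Theorem 1(b).** Fix $\eta$. The Fourier coefficients of $\Xi$ are independent nondegenerate Gaussians, so its law has full support in $C^1$. With positive probability, it is therefore within $1/10$ in $C^1$ of the loop with $X=\gamma$, $D=0$ and $Y=0$.

On this event $\Xi^X$ is non-contractible, and $\Xi$ is $(\kappa,10)$-regular with $\kappa$ depending only on $p$. Since $\ell=O(\beta^{1/4})$, Lemma 4 applies for all small $\beta$. ∎

**Proof of Theorem 2.** Almost surely $G_s$ lies in $\mathcal F$, and $\Xi_{(1-\eta)s}\to\Xi_s$ in $C^1$ as $\eta\to0$. So there are random $\kappa,g$ such that, for all small $\eta$, $\Xi$ is $(\kappa,g)$-regular and $\Xi^X$ is homotopic to $G_s$.

Because $\sigma_1=\sigma_m$, we have $\ell=O(\sqrt\eta)$. Lemma 3 holds for all admissible rational $\eta$ simultaneously, so we may choose one with $g\ell\le c(\kappa)$. This proves the lower bound $q_p(s)$, which is positive by full support.

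If $p=2$, limit loops move at constant speed on a circle of radius $\sqrt\sigma$. Such a loop is constant if its winding number is zero, and otherwise has mean zero and variance $\sigma$. This proves the limit law and Remark 2. The limit of $q_p(s)$ is computed next. ∎

### G The Homotopy Class of the Gaussian Loop

Let $m=p-1$, and rescale the circle to length $L=s^{-1/2}$. Up to a scalar, $G_s$ becomes $G=k*\xi$, where $\xi$ is matrix white noise and $k$ is the periodized standard Gaussian density.

*Small singular values are rare.* Let $F$ be a deterministic field with $\sup|F'|=O(A)$, where $A\ge1$. On any interval $I$ of length at most one,
$$\mathbb P\Big(\min_I\sigma_{\min}(G+F)\le\delta\Big)\le CA\sqrt\delta,\tag{12}$$
where $C$ is uniform over $L\ge1$.

To see this, note that $\sigma_{\min}\le2\delta$ at a point forces some row to lie within $2\sqrt p\,\delta$ of the span of the others. That span has codimension at least two, so this event has probability $O(\delta^2)$. Take a union bound over a grid of spacing $\delta^{3/2}$. By Markov's inequality, the derivative exceeds $\delta^{-1/2}$ somewhere on $I$ with probability $O(A\sqrt\delta)$. This proves (12). In particular, for every $s$, the loop $G$ lies in $\mathcal F$ almost surely.

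*Planting one turn.* Let $A$ be large and $L>8A$. Define $h_0=A\gamma(0)\mathbf 1_{[-4A,4A]}$. Let $h_1$ agree with $h_0$ outside $[-A,A]$, and set $h_1(y)=A\gamma\big(\frac{y+A}{2A}\big)$ inside. Put $G^{(j)}=G+k*h_j$.

On $[-3A,3A]$ we have $k*h_j=h_j+O(1)$. Hence $|G^{(j)}-h_j|<A$ there, with probability tending to one as $A\to\infty$. All singular values of $h_j$ equal $A$ on this interval, so the straight-line deformation from $G^{(j)}$ to $h_j$ stays in $\mathcal F$.

For $3A\le|y|\le L/2$, we have $|G^{(1)}-G^{(0)}|\le CAe^{-y^2/8}$. Summing (12) over unit intervals shows that the segment from $G^{(0)}(y)$ to $G^{(1)}(y)$ lies in $\mathcal F$ for all such $y$, again with probability tending to one.

At $y=\pm3A$, all these deformations stay in the open ball of radius $A$ around $A\gamma(0)$, which is a convex subset of $\mathcal F$. The homotopy classes therefore satisfy
$$[G^{(1)}]=[G^{(0)}]+[\gamma]\tag{13}$$
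with probability tending to one as $A\to\infty$, uniformly in $L$.

*The planted turn is undetectable.* Choose $J=\lfloor L/(8A)\rfloor$ translates of $[-4A,4A]$ with disjoint interiors, and plant $h_j$ in a uniformly random one. By the Cameron–Martin formula, the likelihood ratio of the planted noise with respect to $\xi$ is an average of $J$ independent variables. Each has mean $1$ and variance $e^{\int|h_j|^2}-1$. For fixed $A$, both planted laws thus converge in total variation to the law of $\xi$ as $L\to\infty$.

Let $L\to\infty$ and then $A\to\infty$. By (13), the total variation distance between the laws of $[G]$ and $[G]+[\gamma]$ tends to zero. On $\mathbb Z_2$ this forces $\mathbb P([G]=0)\to1/2$. On $\mathbb Z$ it forces $\mathbb P([G]=0)\to0$, because any fixed number of consecutive classes have asymptotically equal probability. This completes the proof of Theorem 2. ∎
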